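# A Zero–One Law for Representations of Multiset Variables in Constraint Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Set and multiset variables can be represented by subset bounds or by bounds in one of several lex orderings. We compare all intersection-closed representations by the shortest refutations they allow, counting both branching and propagation steps. Either one representation expresses every domain of another and simulates it step for step, or it is exponentially slower on some unsatisfiable instances of bounded arity. Refutations of size $T$ then grow to size $2^{\Omega(T/\log T)}$ without nogood learning, and to size $2^{\Omega(T^{1/12})}$ with it. The constants do not depend on the universe, so one surplus value in one domain is enough.

The gap extends to SAT encodings that translate each constraint separately, even with auxiliary variables. Suppose that variables have $N$ values, and that their code and the encoding of $X\cap Y=Z$ are fixed in advance using fewer than $(N-1)/2$ Boolean variables. Then resolution is exponentially slower on some instances than learning with lex bounds. Finally, for bounded arity, learning with subset, cardinality and variety bounds simulates any lex-bounds search with $F$ fails over $n\ge2$ distinct elements, with overhead $n^{O(1+\log F)}$. This exponent is optimal up to a constant factor.

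## Introduction

Many design and scheduling problems are modelled with variables whose values are sets or multisets. A block of an extended Steiner system, for example, is a multiset of points. Such a variable has too many values to list, so a solver stores an approximation of its domain. The choice of approximation determines what the solver can propagate, branch on and learn. We would like to know what a given choice can cost.

Gervet (1997) represented set domains by subset bounds, and Walsh (2003) studied the corresponding representations of multisets. Gervet and Van Hentenryck (2006) introduced length-lex bounds. Law, Lee, Woo and Walsh (2011) extended these to eight orderings of multisets. They compared the orderings by expressiveness (which domains are exact), by compactness (how many values an approximation contains) and by experiment, and asked about linking the best two. Sellmann (2009) showed that length-lex fixpoints are NP-hard to compute, while Yip and Van Hentenryck (2010) argued that exponential propagation can still pay for itself.

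Jefferson (2007) developed a general theory of representations, with a dominance order based on search trees. The closest lower bounds are due to Hwang and Mitchell (2005). They separated 2-way from $d$-way branching exponentially, with and without learning. This roughly corresponds to the two extreme representations, in which the solver records either arbitrary domains or only single values. In proof complexity, Segerlind, Buss and Impagliazzo (2004) showed that allowing larger conjunctions in clauses gives exponential savings. Chu and Stuckey (2013) studied which literals a learning solver should introduce. For SAT encodings, Dantchev et al. (2020) compared unary and binary versions of several principles, and Bessiere et al. (2009) proved limits on what unit propagation can achieve for global constraints. Our bounds concern whole refutations, and apply to arbitrary representations and arbitrary compact codes.

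We prove that expressiveness decides the worst case. For each set $P$ of multisets we construct instances that are easy for every representation expressing $P$ and exponentially hard for every other one. Theorem 1 does this for search and Theorem 2 for learning. Neither bound depends on how closely $P$ is approximated. For learning, this is the main difficulty, and we overcome it by a reduction from the weak pigeonhole principle.

Theorem 3 extends the bound to compact SAT encodings that translate constraints separately and are chosen without seeing the initial domains. It covers integer variables as a special case. Theorems 4 and 5 show that, for bounded arity, learning with subset, cardinality and variety bounds recovers the power of lex-bounds *search* at a quasi-polynomial price, and that this price is necessary. We then apply the results to the eight orderings and to linking. All our separations are worst-case statements about constructed instances and optimal heuristics.

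## Background

### Multiset Variables

The *universe* $U$ is a nonempty finite multiset with distinct elements $1,\dots,n$. Variables range over the set $\mathcal V$ of its sub-multisets, and $N=|\mathcal V|$. We write $0$ for the empty multiset. The *length* $|x|$ counts the elements of $x$ with repetition, and the *variety* $\|x\|$ counts them without. The operations $\cap$ and $\uplus$ take the minimum and the sum of occurrence numbers.

The *lex* ordering compares occurrence vectors from the first position, and the *colex* ordering from the last. The eight orderings of Law et al. (2011) compare first by length (LL, LC), by variety (VL, VC), by length and then variety (LVL, LVC), or by variety and then length (VLL, VLC). Ties are broken by lex or colex respectively.

Set variables are the case in which $U$ has no repetitions. Integer variables are the case $n=1$, where $\cap$ is $\min$ and $\uplus$ is $+$.

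### Representations

**Definition 1.** A *representation* is a family $R$ of subsets of $\mathcal V$ that contains $\emptyset$, $\mathcal V$ and all singletons, and is closed under intersection. It *expresses* $P$ if $P\in R$. The *closure* $cl_R(P)$ is the least member of $R$ containing $P$. The *link* of $R$ and $R'$ is $\{A\cap A' \mid A\in R,\ A'\in R'\}$.

The intervals of a total ordering form a representation, which we name after the ordering. Another example is SCV, whose domains are given by lower and upper bounds on each occurrence number, on the length and on the variety. These are subset bounds with cardinality and variety information (Law, Lee and Woo 2009).

### Refutations

An *instance* consists of variables over $\mathcal V$ and constraints on them. Initial domains are treated as unary constraints. An *$R$-box* $B$ assigns a nonempty *side* $B_X\in R$ to each variable $X$. A value of $X$ is *supported* by a constraint in $B$ if it occurs in a satisfying tuple whose components lie in the sides of $B$.

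**Definition 2.** A box $B$ *follows* from premises $B^1,\dots,B^s$, where $s\ge0$, if there are a variable $X$ and a constraint $C$ on $X$ (possibly the trivial constraint $X\in\mathcal V$) such that:

1. $B^i_Y\supseteq B_Y$ for every $i$ and every variable $Y\ne X$;
2. every value of $X$ supported by $C$ in $B$ lies in some $B^i_X$.

An *$R$-refutation* is a sequence of $R$-boxes, each following from earlier ones, that ends with the box whose sides are all $\mathcal V$. Its *size* is the number of boxes plus the number of uses of premises. It is a *search tree* if every box but the last is used exactly once. The leaves of a search tree are its *fails*.

By induction, no box of a refutation contains a solution. Read from the last box downwards, a step with $s=0$ is a fail and a step with $s=1$ is a propagation. A step with the trivial constraint is a branching. For an ordering, the strongest propagation step enforces bounds consistency on $X$.

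Search trees thus model backtracking with any heuristic and any propagators for individual constraints. General refutations also allow boxes to be recorded as nogoods and reused. The rule is a form of signed resolution (Beckert, Hähnle and Manyà 2000). Throughout, asymptotic constants are independent of $U$ and of the representations.

## Search

We start without learning. The proof adapts the pebbling argument of Ben-Sasson, Impagliazzo and Wigderson (2004).

**Theorem 1.** *Let $\emptyset\ne P\subsetneq\mathcal V$. For every $t$ there is an instance with $O(t)$ variables and constraints, of arity at most four, with the following properties.*

*(i) If $R$ expresses $P$, then $O(t)$ propagation steps in $R$ refute it.*

*(ii) Otherwise, every search tree in $R$ has $2^{\Omega(t/\log t)}$ fails.*

*Proof.* In the pebble game on an acyclic digraph, a pebble may be placed on a vertex when all its predecessors carry pebbles, and may be removed at any time. There are digraphs with $O(t)$ vertices and in-degree at most two in which some vertex $z$ needs $\Omega(t/\log t)$ pebbles (Paul, Tarjan and Celoni 1977). For each vertex $v$, take variables $X_v,X'_v$ with the constraints
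$$X'_v\in P,\qquad X_v\in\{X'_v\}\cup\{X_u \mid u\text{ is a predecessor of }v\}.$$
Add the constraint $X_z\notin P$. If $P\in R$, propagation in topological order gives $X_v\in P$ for all $v$, and then fails. This proves (i).

For (ii), fix $p\in P$ and $c\in cl_R(P)\setminus P$. For disjoint vertex sets $A$ and $Z$, let $\pi(A,Z)$ be the number of pebbles needed to reach some vertex of $Z$ when the vertices of $A$ carry permanent free pebbles. For $v\notin A\cup Z$,
$$\pi(A,Z)\le\max\{\pi(A,Z\cup\{v\}),\ \pi(A\cup\{v\},Z)+1\}.\tag{1}$$
Indeed, we can first reach $Z\cup\{v\}$ and, if we reach $v$, leave one pebble there and start again.

A *commitment* consists of disjoint sets $A$ and $Z\ni z$, and a value $a_v\in P$ for each $v\in A$. It defines a product set $Q$ as follows:

- for $v\in A$, we have $X_v=X'_v=a_v$;
- for $v\in Z$, we have $X_v=c$ and $X'_v=p$;
- for all other $v$, we have $X_v\in P\cup\{c\}$ and $X'_v\in P$.

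If $\pi(A,Z)\ge2$, every vertex of $Z$ has a predecessor outside $A$. Every constraint then has a satisfying tuple in $Q$.

We claim that if a box $B$ of the tree contains $Q$ and $\pi(A,Z)\ge h\ge2$, then the subtree at $B$ has at least $2^{h-2}$ leaves. We use induction on the subtree. The case $h=2$ is trivial, so let $h\ge3$, and let the step at $B$ be on $X\in\{X_v,X'_v\}$. Consider any extension of the commitment that decides $v$ and has $\pi\ge2$. Its unique value for $X$ is supported in $B$, so some premise contains its product set.

If $v$ is already decided, or if $\pi(A,Z\cup\{v\})\ge h$, we apply the induction hypothesis to such a premise. Otherwise (1) gives $\pi(A\cup\{v\},Z)\ge h-1$. For each $a\in P$, choose a premise containing the extension with $a_v=a$. If the same premise is chosen for all $a$, its side at $X$ contains $P$, and hence $c$. It therefore contains $Q$, and the induction hypothesis applies with $h$. If two different premises are chosen, each has at least $2^{h-3}$ leaves. This proves the claim, and we apply it at the root with $A=\emptyset$ and $Z=\{z\}$. ∎

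## Learning

Once nogoods are recorded, the instances above become easy for any fixed universe. We therefore need instances on which the solver must remember many facts of the form $X\in P$ at the same time.

**Theorem 2.** *Let $\emptyset\ne P\subsetneq\mathcal V$. For every $k\ge2$ there is an instance $I_k(P)$ with $O(k^4)$ variables and constraints, each constraint being unary or of the form $X\cap Y=Z$ or $X\uplus Y=Z$, with the following properties.*

*(i) If $R$ expresses $P$, then $I_k(P)$ has an $R$-refutation of size $O(k^4)$.*

*(ii) Otherwise, every $R$-refutation of $I_k(P)$ has size $2^{\Omega(k^{1/3})}$.*

### The Instances

The construction is modelled on the coloured local search principle (Krajíček, Skelley and Thapen 2007; Thapen 2016).

A *switch* is a variable with the unary constraint that it is $0$ (*off*) or $U$ (*on*). A *wire* from $X$ to $X'$ with switch $W$ consists of a new *middle variable* $E$ and two *gates*,
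$$X\cap W=E\qquad\text{and}\qquad X'\cap W=E.$$
It enforces $X=X'$ when $W$ is on, and leaves $X$ and $X'$ free when $W$ is off.

Take a root $z$ in layer $0$, and layers $1,\dots,k$ of $k$ nodes each. Every node has an arc to every node of the next layer. There are also $k$ *colours*. The *options* of a node are its successors and the colours. The instance $I_k(P)$ has a *token* variable $X_{v,y}$ for each node $v$ and colour $y$, a variable $X_*$, and the following constraints.

(a) $X_{z,y}\in P$ for every colour $y$, and $X_*\notin P$.

(b) Each node $v$ has a switch $S_{v,o}$ for each option $o$, and exactly one of these is on. This is written as a chain of $\uplus$ constraints whose partial sums are switches and whose total is fixed to $U$.

(c) For each $v$ and $y$, there is a *stop wire* from $X_{v,y}$ to $X_*$ with switch $S_{v,y}$.

(d) For each arc $vu$ and colour $y$, there are two *arc wires* from $X_{v,y}$ to $X_{u,y}$, with new switches $W^1$ and $W^2$. Using two more new switches $W$ and $S'$, we post $W^1\uplus W^2=W$ and $S_{v,u}\uplus S'=W$.

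Thus a node either passes all its tokens to a successor or has a token outside $P$. The *control* of $v$ consists of its switches in (b), the switches in (d) for arcs leaving $v$, and the unary and $\uplus$ constraints on these switches.

*Proof of Theorem 2(i).* Let $G_v$ be the box stating that all tokens of $v$ lie in $P$. We derive $G_v$ from the boxes $G_u$ of the successors of $v$.

Starting in $G_v$, branch along the chain (b) to find the option that is on. This takes $O(k)$ steps. If the option is a colour, its stop wire gives $X_*\in P$, and we fail. If it is a successor $u$, treat the colours in turn. By (d), one of the two wires of colour $y$ is on. Branch on which one, and propagate $X_{u,y}\in P$. Both branches now lie in the same box, which records only $G_v$, the option, and the tokens of $u$ treated so far. After $O(k)$ steps we are inside $G_u$.

Each node costs $O(k^2)$, and there are $k^2+1$ nodes. Finally, the constraints (a) lead from the full box to $G_z$. ∎

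### Records

We prove the lower bound in a form that also covers SAT encodings. A *cell* is a variable or a constraint of $I_k(P)$. The *values* of a variable are the members of $\mathcal V$, and the values of a constraint are its satisfying tuples. The *neighbourhood* of a cell consists of the cell itself and, if it is a constraint, its variables.

A *record* specifies, at each cell, which values it *admits*. It *excludes* the others. It *fully admits* a value of a cell if it admits that value and, for a constraint, also admits each component at the corresponding variable.

**Definition 3.** A record $B$ *follows* from some premises *at the cell $\kappa$* if:

1. outside the neighbourhood of $\kappa$, each premise admits everything that $B$ admits;
2. every value of $\kappa$ fully admitted by $B$ is fully admitted by some premise.

A *record refutation* is a sequence of records, each following from earlier ones, whose last record admits everything. Its size is defined as before.

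The following maps send a multiset $x$ to a value of a cell. We call them the *readings* of colour $y$:

- $x\mapsto x$, at a token of colour $y$ or at the middle variable of an arc wire of colour $y$;
- $x\mapsto(x,0,0)$, at a gate on a token of colour $y$;
- $x\mapsto(x,U,x)$, at a gate of an arc wire of colour $y$.

A record is *blind at $c$* if, for every reading $\varphi$, it admits $\varphi(c)$ whenever it admits $\varphi(a)$ for all $a\in P$.

**Proposition 1.** *Let $c\in\mathcal V\setminus P$. A record refutation of $I_k(P)$ whose records are all blind at $c$ has size $2^{\Omega(k^{1/3})}$.*

This implies Theorem 2(ii). An $R$-box is a record that admits every value at the constraint cells, and it is blind at every $c\in cl_R(P)\setminus P$.

### The Pigeonhole Bound

A blind record that excludes a reading of $c$ may exclude the same reading of just one member of $P$. When $P$ is large, fixing tokens at random is unlikely to eliminate such a record. We use the weak pigeonhole principle instead.

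For a bipartite graph of pigeons and holes, the pigeonhole formula has a Boolean variable $x_{ij}$ for each edge. Its clauses are $\bigvee_j x_{ij}$ for each pigeon $i$, and $\neg x_{ij}\vee\neg x_{i'j}$ for distinct neighbours $i,i'$ of each hole $j$. Extending work of Raz (2004), Razborov (2004) proved the following; see also de Rezende et al. (2019, Section 1.1).

> If there are $m$ pigeons, each of degree at least $d$, then every resolution refutation of the pigeonhole formula has length $2^{\Omega(d/\log^2m)}$.

Call a side of a product set *proper* if it is not the whole range of its coordinate.

**Lemma 1.** *Consider a sequence of nonempty product subsets of a finite product, ending with the whole product. Suppose that each set $D$ in the sequence has at least $d$ proper sides, or else has earlier sets as premises that contain $D$ in all coordinates but one and together cover $D$ in that coordinate. Then the number $T$ of sets and uses of premises is $2^{\Omega(d^{1/3})}$.*

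*Proof.* Let the pigeons be the $m\le T$ sets with at least $d$ proper sides, and let the holes be the coordinates. Join $i$ to $j$ if side $j$ of set $i$ is proper, and choose a value $\lambda_{ij}$ missing from that side. Associate with each set $D$ the clause
$$\Gamma(D)=\bigvee\{x_{ij}\mid \lambda_{ij}\notin D_j\}.$$
The clause of pigeon $i$ contains its pigeon axiom, and the clause of the whole product is empty.

Suppose that $D$ is covered in coordinate $j$. Outside hole $j$, the clause of each premise is contained in $\Gamma(D)$. A literal of hole $j$ common to the clauses of all the premises also belongs to $\Gamma(D)$. It therefore suffices to pass from $\Gamma\vee\bigvee_{i\in I}x_{ij}$ and $\Gamma\vee\bigvee_{i\in I'}x_{ij}$ to $\Gamma\vee\bigvee_{i\in I\cap I'}x_{ij}$.

As in Buss and Pitassi (1997), this takes $O(m^2)$ resolutions. For each $i\in I\setminus I'$, resolve the second clause with the hole axioms to obtain $\Gamma\vee\neg x_{ij}$. Then resolve these clauses with the first.

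Weakening steps can be removed without increasing length, so we obtain a resolution refutation of length $O(Tm^2)=O(T^3)$. Razborov's theorem gives $\log^3T=\Omega(d)$. ∎

### The Lower Bound

The proof divides the instance at random into a live part and a collection of independent parameters. A record that mentions many nodes or colours restricts many parameters. Against all other records, an adversary can keep the live part consistent. The refutation must then do its work on the parameters, where Lemma 1 applies. The choice of a random live part follows the relativisation method of Dantchev and Riis (2003).

*Proof of Proposition 1.* Let $k$ be large, put $w=\lfloor k/200\rfloor$, and fix $p\in P$. We may assume that the refutation has size at most $2^{\gamma k}$, where $\gamma>0$ is a sufficiently small absolute constant.

**States.** Give each colour a type $0$, $1$ or $2$, independently and uniformly. Colours of type $0$ are *live* and form a set $\Lambda$. The other colours are *dead*. Each dead colour $y$ has a *parameter* $a_y$ ranging over $P$.

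A *state* of a node $v$ is a pair $(o_v,M_v)$, where $M_v\subseteq\Lambda$ and $o_v$ is either a successor of $v$ or a colour in $M_v$. In the first case $v$ *points* to $o_v$, and in the second it *stops*. The states and the parameters $a_y$ give values to all variables, as follows.

- $X_*=c$. The token $X_{v,y}$ is $a_y$ if $y$ is dead, $c$ if $y\in M_v$, and $p$ otherwise.
- $S_{v,o}$ is on exactly when $o=o_v$.
- In a dead colour of type $j$, wire $j$ of every arc is on and the other wire is off.
- In a live colour, wire 1 of $vu$ is on exactly when $v$ points to $u$, and wire 2 is off.
- The remaining switches take the unique values satisfying the $\uplus$ constraints. Each middle variable takes the value satisfying the first gate of its wire.

The *own cells* of $v$ are its control and the following cells of live colours: its tokens, the middle variables and gates of its stop wires, and the middle variables and first gates of the arc wires leaving it. Their values depend only on the state of $v$.

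The *entry gates* of $u$ are the second gates of the arc wires of live colours that end at $u$. An entry gate is *idle* if its switch is off, in which case its value is $(p,0,0)$ or $(c,0,0)$.

Only two kinds of violation are possible. A root constraint can fail if $M_z\ne\emptyset$. An entry gate on $vu$ can fail if $v$ points to $u$ and $M_v\ne M_u$.

**Wide records.** We say that a record $B$ *touches*:

- a colour $y$, if it excludes $\varphi(c)$ for some reading $\varphi$ of colour $y$;
- a node $v$, if it excludes the value of an own cell of $v$ in some stopping state, or an idle value of an entry gate of $v$;
- an arc $vu$, if it excludes a value taken by an own cell of $v$, or by an entry gate on $vu$, when $v$ points to $u$ and $M_v=M_u$.

The record is *wide* if it touches at least $w$ colours, or touches a family of $w$ pairwise disjoint nodes and arcs avoiding the root. Otherwise it is *narrow*.

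For narrow $B$, choose a maximal disjoint family of touched nodes and arcs avoiding the root. Together with the root, it spans fewer than $2w$ nodes, and these meet every touched node and arc.

**Roles.** Except with probability $2^{-\Omega(k)}$, we have $|\Lambda|\ge k/4$. Split $\Lambda$ into nonempty parts $\Lambda_1$ and $\Lambda_2$. Give every node other than the root one of four roles, independently and uniformly.

- A node *frozen of kind $i$*, for $i=1,2$, has one fixed stopping state with $M_v=\Lambda_i$.
- A *free* node may take any stopping state, or any state $(u,\Lambda_i)$ where $u$ is a successor frozen of kind $i$. Its state is a new parameter.
- A *live* node may stop or point to a live node.

The root is live and always has $M_z=\emptyset$.

Call a cell *fixed* if its value is the same under all these choices. The other cells fall into two classes. *Live cells* are own cells or entry gates of live nodes, and depend only on the states of live nodes. Every remaining cell depends on exactly one parameter, and we call it a *parameter cell*.

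To check the last statement, note that tokens, wires and root constraints of a dead colour $y$ depend only on $a_y$. Own cells of a free node depend only on its state. So do its entry gates, since nothing points to a free node. An entry gate of a frozen node can vary only when the tail of its arc is free, and it then depends only on the state of that tail.

All constraints that are not live cells are always satisfied. Moreover, each variable of a constraint is either fixed or in the same class as the constraint, with the same parameter if there is one.

Let $D(B)$ be the set of parameter vectors for which $B$ admits the values of all fixed cells and all parameter cells. It is a product set, possibly empty.

**Claim 1.** *The types and roles can be chosen so that $|\Lambda|\ge k/4$, each of the layers $1,\dots,k$ has at least $k/8$ live nodes, and for every wide record $B$ of the refutation, $D(B)$ is empty or has at least $w/32$ proper sides.*

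Suppose that $B$ touches a colour $y$. By blindness, it excludes $\varphi(a)$ for some reading $\varphi$ of colour $y$ and some $a\in P$. At least one of the two dead types puts the relevant switch in the position required by $\varphi$. This is the reason for having two wires on each arc. Hence, with probability at least $1/3$, the colour $y$ is dead and $D(B)$ has no vector with $a_y=a$. These events are independent for distinct colours.

Now fix the types, which determine the touched nodes and arcs. A touched node other than the root is free with probability $1/4$, and then one of its stopping states is ruled out. Here we use that its stopping states realise both $p$ and $c$ in each live colour.

For a touched arc $vu$ avoiding the root, the excluded value depends on $M_v$ through at most one colour. One of $\Lambda_1,\Lambda_2$ agrees with $M_v$ on that colour. With probability $1/16$, the node $v$ is free and $u$ is frozen of that kind, and again a state of $v$ is ruled out. For disjoint nodes and arcs, these events are independent and concern distinct parameters.

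By Chernoff's bound, the requirement for a given record or layer fails with probability $2^{-\Omega(k)}$. A union bound proves Claim 1 when $\gamma$ is small.

Fix such a choice. For narrow $B$, let $K(B)$ consist of the root and the live nodes spanned by the maximal family chosen above. Then $|K(B)|<2w$. The set $K(B)$ contains every touched live node, and an end of every touched arc between live nodes.

**Positions.** A *position* is a set $H$ of live nodes containing $z$, with an allowed state for each, subject to two conditions. No node is pointed to twice, and $M_u=M_v$ whenever $v\in H$ points to $u\in H$. If $v\in H$ points to $u\notin H$, we also put $M_u=M_v$.

A position *determines* the own cells of the nodes in $H$. It also determines the entry gates of all nodes that are in $H$ or are pointed to, where gates on arcs leaving nodes outside $H$ are taken to be idle. All determined constraints are satisfied. A record *accepts* the position if it admits all the determined values.

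**Claim 2.** *Let a narrow record $B$ accept a position with $K(B)\subseteq H$ and $|H|\le7w$. Let $v\notin H$ be live, and let $y_0$ be a colour. Then $B$ accepts a position on $H\cup\{v\}$. Among the previously determined cells, only tokens, middle variables and gates of one colour other than $y_0$ may change.*

The node $v$ is untouched. Let $M=M_v$ if $v$ is pointed to, and let $M=\emptyset$ otherwise.

Suppose that $v$ is not in the last layer. Since $14w<k/8$, it has a live successor $u$ that is neither in $H$ nor pointed to. Both $u$ and the arc $vu$ are untouched. Give $v$ the state $(u,M)$. The own cells of $v$ and the entry gates on $vu$ are admitted because $vu$ is untouched. All other newly determined entry gates are idle gates of $v$ or $u$, so they are admitted too. No earlier value changes.

Suppose that $v$ is in the last layer. Choose an untouched live colour $y\ne y_0$. Give $v$ the state $(y,M\cup\{y\})$, and add $y$ to the sets of all nodes on the chain of pointers ending at $v$. The chain has at most $7w+1\le k$ nodes, so it does not contain the root. The newly determined values are admitted because $v$ is untouched. Each earlier value that changes becomes $\varphi(c)$ for a reading $\varphi$ of colour $y$, and is admitted because $y$ is untouched. This proves Claim 2.

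**Claim 3.** *If a narrow record $B$ accepts a position with $K(B)\subseteq H$, then it accepts such a position with $|H|\le4w$.*

Keep only $K(B)$ and the nodes that point to it. A cell that remains determined can change only if it is an entry gate on an arc $vu$, where $v$ pointed to $u$ and has been dropped. In that case $u\notin K(B)$. The gate is now idle and $u$ is untouched, so its new value is admitted. This proves Claim 3.

**Extracting a refutation on the parameters.** Call a record $B$ *relevant* if $D(B)\ne\emptyset$ and one of the following holds:

- $B$ is wide;
- $B$ is narrow and accepts a position with $K(B)\subseteq H$ and $|H|\le4w$.

The last record is relevant, since we can let $H=\{z\}$ with $z$ pointing to any live successor. Its set $D(B)$ is the whole product.

Let $B$ be relevant and narrow, and suppose that it follows at the cell $\kappa$. There are two cases.

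First, let $\kappa$ depend on a parameter $j$, and take any value $\lambda$ in side $j$ of $D(B)$. The corresponding value of $\kappa$ is fully admitted by $B$, and hence by a premise $B'$. The neighbourhood of $\kappa$ contains only fixed cells and cells depending on $j$. Thus $D(B')$ contains $\lambda$ in coordinate $j$ and contains $D(B)$ in every other coordinate. For the same reason, $B'$ accepts every position that $B$ accepts. If $B'$ is narrow, apply Claim 2 to $B$ to add the nodes of $K(B')$, and then apply Claim 3 to $B'$. So $B'$ is relevant, whether wide or narrow.

Second, let $\kappa$ be fixed or live. By Claim 2, we may add to $H$ the at most two live nodes whose own cells or entry gates make up the live part of its neighbourhood. The cell $\kappa$ now has a value that $B$ fully admits. Choose a premise $B'$ that fully admits it. The neighbourhood has no parameter cells, so $D(B')\supseteq D(B)$. If $B'$ is narrow, apply Claim 2 to $B$ to add the nodes of $K(B')$, taking $y_0$ to be the colour of $\kappa$ if it has one. The values in the neighbourhood of $\kappa$ do not change, so $B'$ accepts the resulting position. By Claim 3, $B'$ is relevant.

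In both cases the positions have at most $6w+2\le7w$ nodes, as Claim 2 requires. The sets $D(B)$ of the relevant records therefore satisfy Lemma 1 with $d=w/32$, and the refutation has size $2^{\Omega(k^{1/3})}$. ∎

For example, take the LL intervals and delete one initial segment $P$ with $1<|P|<N$. What remains is a representation in which the closure of $P$ has one surplus value and every other interval is exact. Theorems 1 and 2 separate it from LL with the same bounds as any other representation that misses $P$. Compactness thus gives no protection in the worst case.

## Encodings

Lazy clause generation (Ohrimenko, Stuckey and Codish 2009) works with a literal for every bound. When $N$ is large, one might hope to obtain the same strength from a much smaller SAT encoding.

**Definition 4.** A *scheme* consists of a binary code for $\mathcal V$ and a CNF for $X\cap Y=Z$, over the code bits of the three variables and some auxiliary variables. Its *width* is the total number of these Boolean variables.

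A *local encoding* based on the scheme gives each variable a copy of the code bits, and each $\cap$ constraint a copy of the CNF. Every other constraint receives an arbitrary CNF over the code bits of its variables and any number of auxiliary variables. Auxiliary variables are private to their constraint, and the codes of each satisfying tuple must extend to a model of that constraint's CNF. Clauses on the bits of one variable that hold for all its codes may also be added.

**Theorem 3.** *Let $\prec$ be a total ordering of $\mathcal V$, and fix a scheme of width $\ell<(N-1)/2$. There is a nonempty proper initial segment $P$ of $\prec$ such that every local encoding of $I_k(P)$ based on the scheme requires resolution refutations of length $2^{\Omega(k^{1/3})}$. With $\prec$-intervals, $I_k(P)$ has refutations of size $O(k^4)$.*

*Proof.* For every satisfying tuple of every constraint, fix one model extending its codes. Make the same choices for all gates. For a Boolean variable $b$ of the scheme and $s\in\{0,U\}$, let $f_{b,s}(x)$ be the value of $b$ in the model of $(x,s,x\cap s)$.

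Each nonconstant function $f_{b,s}$ has a first point at which it differs from its value at the least multiset. There are at most $2\ell<N-1$ such points. Choose $c$ that is neither one of them nor the least multiset, and put $P=\{x\mid x\prec c\}$. Any $f_{b,s}$ that is constant on $P$ then has the same value at $c$.

Assign code bits to the cell of their variable, and auxiliary variables to the cell of their constraint. Translate a clause into the record that admits, at each cell, the values falsifying all the literals of the clause assigned to that cell.

An initial clause follows from no premises, because no value of its cell is fully admitted. A resolvent follows from its two parents at the cell of the resolved variable. The empty clause admits everything. We thus have a record refutation whose size is at most three times the length of the resolution refutation.

Whether one of these records admits a reading $\varphi(x)$ is a conjunction of conditions on the values $f_{b,s}(x)$. Every record is therefore blind at $c$, and Proposition 1 applies. The upper bound is Theorem 2(i). ∎

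For example, the theorem covers every binary, mixed-radix, residue or hashed code whose scheme has width polynomial in $\log N$, once $N$ is large.

For the eight orderings, the threshold on the width is correct up to a constant factor. The order encoding has width $3(N-1)$, and each of "$X\in P$", "on" and "off" is a single literal in it. Give each constraint all its implied clauses with at most three literals. Every step in the proof of Theorem 2(i) then becomes a constant number of resolutions.

It matters that the scheme is fixed before $P$. An encoder that reads $P$ from the unary constraints, and adds a literal for $X\in P$ to every variable, escapes the bound.

## Subset Bounds

So far both sides of each comparison had the same ability to learn. We now compare search in one representation with learning in another.

**Definition 5.** A representation $R$ *$q$-covers* $R'$ if every member of $R'$, and the complement of every member, is a union of at most $q$ members of $R$. We fix such unions and call their members *pieces*. The set $\mathcal V$ is its own single piece.

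**Theorem 4.** *Fix $r$, and suppose that $R$ $q$-covers $R'$. If an instance of arity at most $r$ has a search tree in $R'$ of size $T$ with $F$ fails, then it has an $R$-refutation of size $O(Tq^{\,r+2+\log_2F})$.*

*Proof.* Intersect each box of the tree with its ancestors, and delete subtrees that become empty. Each child is now obtained from its parent by shrinking one side. At each inner node, call a child with the most leaves *heavy* and the other children *light*. Every path from the root enters at most $\log_2F$ light children.

Write $Q[Y\in A]$ for the box $Q$ with its side at $Y$ intersected with $A$. Empty boxes are ignored. An $R$-box $Q$ *fits* a node with box $B$ if, for each variable $Y$ and each piece $A$ of $\mathcal V\setminus B_Y$, the box $Q[Y\in A]$ lies inside a box already derived. The full box fits the root.

We derive a box $Q$ that fits a node as follows. Let the step at the node use $X$ and $C$. Let its children have sides $A_1,\dots,A_s$ at $X$, with the heavy child first. At a leaf, put $A_1=\emptyset$.

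1. For each $i\ge2$ and each piece $A$ of $A_i$, the box $Q[X\in A]$ fits child $i$. Derive it recursively.
2. For each piece $A$ of $\mathcal V\setminus A_1$, derive $Q[X\in A]$. To do so, split on each variable $Y$ of $C$ in turn, using the pieces of $B_Y$ and of its complement. The parts from the complement lie in derived boxes, since $Q$ fits. At most $q^r$ boxes remain, and they lie inside $B$ on the variables of $C$. In each of them, every supported value of $X$ is in $A_2\cup\dots\cup A_s$. Each therefore follows in one step from the boxes of item 1.
3. At a leaf, item 2 has derived $Q$. Otherwise $Q$ now fits the heavy child, and we derive it recursively there.

Apart from recursive calls, a visit costs $O((s+1)q^{r+2})$. Each node is visited at most $q^{\log_2F}$ times, and the numbers $s+1$ sum to at most $T$. ∎

For example, consider any of the eight orderings. The multisets below a given one split into at most $n+2$ SCV domains, according to the first compared quantity in which they differ from it. The same holds for the multisets above it. A similar decomposition is used by Van Hentenryck et al. (2008). Hence SCV $(n+2)^2$-covers each ordering, and it $(n+2)^{O(1)}$-covers the link of all eight.

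For $n\ge2$ and fixed arity, learning with SCV therefore simulates any lex-bounds search with overhead $n^{O(1+\log F)}$. The overhead is polynomial when propagation alone refutes the instance. In general, the dependence on $F$ cannot be improved.

**Theorem 5.** *Let $\prec$ be one of the eight orderings. For all sufficiently large $n$ and $m$, there is an instance with $m$ variables and $O(m)$ ternary constraints that has a search tree of size $O(2^m)$ with $\prec$-intervals, but whose SCV-refutations all have size $n^{\Omega(m)}$.*

*Proof.* Put $s=\lfloor n/4\rfloor$, and number the elements in the order in which $\prec$ compares their occurrences. Identify a string $u\in\{0,1\}^{2s}$ with the set whose occurrence vector is
$$\langle u_1,1-u_1,\dots,u_{2s},1-u_{2s},0,\dots,0\rangle.$$
These sets have equal length and variety, so $\prec$ orders them as strings. An SCV domain meets them in a subcube or not at all. Let $\theta=(01)^s$.

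There are a constant $\delta>0$ and unsatisfiable 3-CNFs with $m$ variables and $O(m)$ clauses such that every resolution refutation contains a clause with at least $\delta m$ literals (Ben-Sasson and Wigderson 2001). Turn each clause into a constraint by replacing the $i$th Boolean variable with $X_i\succeq\theta$. Branching on these $m$ conditions gives the search tree.

Independently for each variable, choose $j\in\{1,\dots,s\}$ and $\tau\in\{0,1\}^{2(s-j)}$ uniformly. Restrict the variable to the pair
$$(01)^{j-1}00\,\tau\ \prec\ \theta\ \prec\ (01)^{j-1}10\,\tau .$$
A subcube contains exactly one member of the pair only if it fixes position $2j-1$ and $\tau$ matches all its later fixed positions. If $2j-1$ is its $i$th fixed odd position from the right, the match has probability at most $2^{1-i}$. So a given side contains exactly one member with probability at most $2/s$.

After the restriction, discard the boxes that have an empty side. Each remaining box is a partial Boolean assignment, and we associate with it the clause that negates it. Consider a step deriving such a box, and extend its assignment to the at most three variables of the constraint used. Every extension falsifies either an initial clause or the clause of a remaining premise. We can thus derive the clause of the box by weakening and then resolving on these variables, using at most three additional literals.

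It follows that, for every restriction, some box has at least $h=\lceil\delta m\rceil-3$ singleton sides. If the refutation has $T$ boxes, a union bound gives $1\le T\,2^m(2/s)^h$. For large $n$ and $m$, this yields $T=n^{\Omega(m)}$. ∎

## Comparisons

Say that $R'$ *beats* $R$ if both of the following hold for suitable families of instances of arity at most four.

- Search trees of size $O(T)$ in $R'$ require size $2^{\Omega(T/\log T)}$ in $R$.
- Refutations of size $O(T)$ in $R'$ require size $2^{\Omega(T^{1/12})}$ in $R$.

Theorems 1 and 2, applied to any $P\in R'\setminus R$, give the zero–one law.

**Corollary 1.** *Let $R$ and $R'$ be representations over the same universe. Either $R'\subseteq R$, and every $R'$-refutation is an $R$-refutation, or $R'$ beats $R$.*

**Corollary 2.** *If $U$ contains $\{\!\{1,1,2,2,3,3\}\!\}$, then each of the eight orderings beats each of the other seven.*

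*Proof.* All total orderings of $\mathcal V$ have the same number of intervals, and the two-element intervals determine an ordering up to reversal. All eight orderings begin with $0$, so it suffices to show that they are distinct.

The pair $\{\!\{1\}\!\},\{\!\{2\}\!\}$ distinguishes the lex orderings from the colex ones. The pair $\{\!\{1,2,3\}\!\},\{\!\{1,1,2,2\}\!\}$ distinguishes those that start with length from those that start with variety. The pair $\{\!\{2,3\}\!\},\{\!\{2,2\}\!\}$ distinguishes LL from LVL, and $\{\!\{3,3\}\!\},\{\!\{2\}\!\}$ distinguishes VL from VLL. Exchanging 1 and 3 handles the colex versions. ∎

The advantage of LVL over LL reported by Law et al. (2011) is therefore specific to the kinds of domain they examined. Linking, on the other hand, never increases the size of a shortest refutation, and it can reduce it exponentially.

**Corollary 3.** *If $U$ contains $\{\!\{1,1,1,1,1,2,3\}\!\}$, then the link of LVL and VLL beats all eight orderings on the same instances.*

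*Proof.* The set $P=\{x\mid |x|\le4,\ \|x\|\le2\}$ is the intersection of an LVL interval and a VLL interval. When length comes first, $0\prec\{\!\{1,2,3\}\!\}\prec\{\!\{1,1,1,1\}\!\}$. When variety comes first, $0\prec\{\!\{1,1,1,1,1\}\!\}\prec\{\!\{1,2\}\!\}$. So none of the eight orderings expresses $P$, and the instances of Theorems 1 and 2 depend only on $P$. ∎

Finally, slow convergence cannot be removed from lex bounds without an exponential loss elsewhere.

**Corollary 4.** *Let $\prec$ be a total ordering and $R$ a representation. Either $\prec$ beats $R$, or propagating $X\prec Y$ and $Y\prec X$ in $R$, from full domains to a fixpoint, takes $\Omega(N)$ steps.*

*Proof.* If $\prec$ does not beat $R$, then $R$ expresses every interval, so the only fixpoint is failure. By induction, after $t$ steps both domains still contain everything except possibly the first $t$ and the last $t$ values. ∎

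## Conclusion

We have shown that inclusion of expressible domains determines worst-case simulation between representations, both for search and for learning. A representation that misses a single domain is exponentially slower on some instances, however tight its approximation is. The same loss affects every local SAT encoding whose scheme is fixed in advance and has width below $(N-1)/2$. For bounded arity, learning with subset, cardinality and variety bounds makes up for lex-bounds search at a worst-case cost of $n^{\Theta(\log F)}$ for large $n$ and $F$.

Two questions remain. We have not optimised the exponent $1/12$, and do not know its best value. We also do not know whether some compact encoding lets resolution simulate lex-bounds search, without learning, with only polynomial overhead.
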